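# Measurement errors and the sign of instrumental variable bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable bounds on the average treatment effect are usually computed as if the treatment were recorded correctly. We ask whether non-differential measurement errors can put these bounds on the wrong side of zero while the data satisfy every testable condition of the model. They cannot for the natural bounds, but they can for the sharp bounds. For an outcome in $[0,1]$ and a non-positive true effect, we show that the supremum of the naive sharp lower bound is $1/8$ if the outcome is binary, $1/3$ if the instrument is binary, and $1$ if neither is restricted. The last value is approached with an arbitrarily small error rate. For binary variables, we also derive a closed-form correction, which determines exactly when a positive lower bound survives simultaneous measurement errors of unknown size.

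**Keywords:** Average treatment effect; Balke–Pearl bound; Misclassification; Natural bound; Partial identification

## 1 Introduction

Non-differential misclassification is often regarded as harmless for the sign of an effect. Bross (1954) shows that it attenuates a risk difference. Jiang and Ding (2020) show that a misclassified treatment instead inflates the instrumental variable estimate of the complier average causal effect, although the sign is again preserved. For the average effect in the whole population, an instrument gives only bounds. Robins (1989) and Manski (1990) derive the natural bounds, and Balke and Pearl (1997) derive the sharp bounds for binary variables. Richardson and Robins (2014), Kitagawa (2021) and Song et al. (2024) allow more general instruments or outcomes. If such bounds are computed from mismeasured data and exclude zero, is the sign correct?

Earlier work on measurement errors mainly constructs new bounds. Ura (2018) and Ban et al. (2026) do so under monotonicity, starting from local effects. Kreider et al. (2012) use auxiliary information on misreporting. Finkelstein et al. (2021) and Duarte et al. (2024) give numerical methods for a given observed distribution. Two papers are closer to our question. Gabriel et al. (2024) examine which bounds remain valid when an exposure is coarsened. Gachechiladze et al. (2020) show that a quantum confounder can violate the Balke–Pearl bounds without violating the instrumental inequalities. We have not found a corresponding analysis of misclassification.

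We allow simultaneous errors in the instrument, treatment and outcome, and do not require monotonicity. The natural bounds obey an analogue of Bross's result. The sharp bounds need not, unless the sensitivity and specificity of the treatment are equal. We determine the size of the worst failure, which depends on the supports of the instrument and outcome. For binary variables, we then show how to remove it.

## 2 Notation and assumptions for the instrumental variable bounds

Let $Z$ be an instrument with finitely many levels and $D$ a binary treatment. Let $Y$ be an outcome in a known finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. Write $D_z$ for the potential treatment under $Z=z$, and $Y(d)$ for the potential outcome under $D=d$. The target is $\tau=E\{Y(1)-Y(0)\}$.

**Assumption 1.** $D=D_Z$, $Y=Y(D)$, and $Z$ is independent of $\{Y(0),Y(1),(D_z)_z\}$.

We observe $(Z',D',Y')$, where $Z'$ has finitely many levels, $D'$ is binary and $Y'\in\mathcal Y$. Following Jiang and Ding (2020), let
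$$\mathrm{SN}_D=\mathrm{pr}(D'=1\mid D=1),\qquad \mathrm{SP}_D=\mathrm{pr}(D'=0\mid D=0),\qquad r_D=\mathrm{SN}_D+\mathrm{SP}_D-1 .$$

**Assumption 2.** Given $(Z,D,Y)$, the variables $Z',D',Y'$ are independent, with distributions depending only on $Z,D,Y$, respectively. Moreover, $r_D>0$, and $E(Y'\mid Y=y)$ is affine in $y\in\mathcal Y$ with slope $r_Y>0$.

For a binary outcome the affine form is automatic, and $r_Y$ is its sensitivity plus specificity minus one. In all cases $0<r_Dr_Y\le1$. Put
$$s=\min(\mathrm{SN}_D,\mathrm{SP}_D),\qquad S=\max(\mathrm{SN}_D,\mathrm{SP}_D),\qquad x_+=\max(x,0).$$

A *population* is a joint distribution of $\{Y(0),Y(1),(D_z)_z\}$. A distribution of $(D,Y)$ given $Z$ is *compatible* if some population generates it under Assumption 1. Its sharp lower bound $L$ is then the smallest effect among such populations. Its natural lower bound is
$$L_{\rm nat}=\max_zE(YD\mid Z=z)+\max_zE\{(1-Y)(1-D)\mid Z=z\}-1 .$$

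The naive bounds $L'$ and $L'_{\rm nat}$ apply these definitions to $(Z',D',Y')$. The bound $L'$ exists exactly when the observed distribution is compatible, in which case the data cannot reveal any measurement error. We discuss only lower bounds, since the transformation $y\mapsto1-y$ gives the results for upper bounds.

## 3 Cases in which measurement errors only attenuate the effect

We begin with two elementary facts that provide a benchmark.

**Theorem 1.** Under Assumptions 1 and 2,

(a) $L'_{\rm nat}\le r_Dr_Y\tau$;

(b) if $\mathrm{SN}_D=\mathrm{SP}_D$, then the observed distribution is compatible and $L'\le r_Dr_Y\tau$.

By Theorem 1(a), the naive natural interval always contains the attenuated effect $r_Dr_Y\tau$. A positive naive natural lower bound is therefore a valid lower bound on $\tau$. In comparison, Jiang and Ding (2020, Theorem 1) find the factor $r_Y/r_D$ for the complier average causal effect.

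The remaining question is how far $L'$ can exceed $r_Dr_Y\tau$ when $s<S$. Table 1 summarizes the answer.

**Table 1.** Supremum of the naive lower bound minus $r_Dr_Y\tau$.

| Bound | Given $(s,S)$ with $s\ge1/2$ | Over all $(s,S)$ |
|---|---|---|
| Natural | at most $0$ | $0$ |
| Sharp, binary outcome | $(1-s/S)(2s-1)$ | $1/8$ |
| Sharp, binary instrument | $(1-s/S)(3s-1)$ | $1/3$ |
| Sharp, arbitrary finite supports | $0$ if $s=S$; otherwise between $S(S-s)/(1-s)$ and $S$ | $1$ |

## 4 Results with a binary outcome

**Theorem 2.** Suppose that $\mathcal Y=\{0,1\}$ and the observed distribution is compatible. Under Assumptions 1 and 2,
$$L'\le r_Dr_Y\tau+(1-s/S)(2s-1)_+\le r_Dr_Y\tau+1/8 .$$
For any error rates with $s\ge1/2$ and any value $|\tau|\le s/S$, the first inequality is an equality in some example with binary $Z$ and only $D$ mismeasured.

Theorem 2 holds for any number of instrument levels. A naive lower bound above $1/8$ proves that $\tau\ge L'-1/8>0$, and no smaller threshold guarantees the sign. The worst case has $S=1$ and $s=3/4$. The potential harm is not monotone in the error rate, since it vanishes when $s\le1/2$.

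Two further conditions rule out a wrong sign.

**Corollary 1.** Suppose that the conditions of Theorem 2 hold.

(a) If $\max_z\mathrm{pr}(Y'=y\mid Z'=z)\le2\min_z\mathrm{pr}(Y'=y\mid Z'=z)$ for $y=0,1$, then $L'\le r_Dr_Y\tau$. The factor $2$ cannot be increased.

(b) If $Z$ and $Z'$ are binary and $D_1\ge D_0$, then $L'\le\tau_+$.

The condition in (a) involves only intention-to-treat risk ratios, so it can be checked without any treatment data. By (b), a wrong sign in the fully binary model requires defiers.

## 5 Bounds on $\tau$ with unknown error rates

Let $Z'$ and the outcome be binary. For a given observed distribution, let $\lambda$ be the infimum of $\tau$ over all populations and error mechanisms that generate it under Assumptions 1 and 2. Define
$$p'_z(y)=\mathrm{pr}(D'=1,Y'=y\mid Z'=z),\qquad q'_z(y)=\mathrm{pr}(D'=0,Y'=y\mid Z'=z),$$
and $\mathrm{RD}=\mathrm{pr}(Y'=1\mid Z'=1)-\mathrm{pr}(Y'=1\mid Z'=0)$. If $\mathrm{RD}=0$, then a population with $Y(1)=Y(0)$ fits the data and $\lambda\le0$. Otherwise, label the arms so that $\mathrm{RD}>0$.

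**Theorem 3.** Suppose that the observed distribution is compatible and $\mathrm{RD}>0$. Then
$$\lambda_+=\{L'-\max(\Delta_0,\Delta_1)\}_+,$$
where
$$\Delta_0=\{2q'_1(1)-q'_1(0)\}_+\,(1/\rho_0-1)_+,\qquad \Delta_1=\{2p'_0(0)-p'_0(1)\}_+\,(1/\rho_1-1)_+,$$
$$\rho_0=\max\left\{\frac{q'_1(1)}{\mathrm{RD}},\ \frac{q'_1(1)+q'_0(0)-q'_1(0)}{\mathrm{RD}},\ \max_{y,z}\mathrm{pr}(D'=0\mid Y'=y,Z'=z)\right\},$$
$$\rho_1=\max\left\{\frac{p'_0(0)}{\mathrm{RD}},\ \frac{p'_0(0)+p'_1(1)-p'_0(1)}{\mathrm{RD}},\ \max_{y,z}\mathrm{pr}(D'=1\mid Y'=y,Z'=z)\right\}.$$
The inner maxima run over the pairs $(y,z)$ with positive probability.

If $L'-\max(\Delta_0,\Delta_1)$ is positive, it is the sharp lower bound under simultaneous errors in all three variables. If it is not, then no positive lower bound is valid. The correction needs neither validation data nor limits on the error rates beyond Assumption 2.

## 6 Results with a non-binary outcome

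We first keep the instrument binary.

**Theorem 4.** Suppose that $Z'$ is binary and the observed distribution is compatible. Under Assumptions 1 and 2,
$$L'\le r_Dr_Y\tau+(1-s/S)\max(3s-1,\ r_D)\le r_Dr_Y\tau+1/3 .$$
For any error rates, the first constant is best possible, even with four outcome values, $D_1\ge D_0$, $Y(1)\le Y(0)$ and only $D$ mismeasured. For $s\ge1/2$, it is approached by such examples with $\tau\uparrow0$.

The worst case has $S=1$ and $s=2/3$. Monotonicity no longer protects the sign. The naive lower bound can be nearly $1/3$ although there are no defiers and no unit benefits from the treatment.

We then remove the restriction on the instrument.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold.

(a) If the observed distribution is compatible, then $L'\le r_Dr_Y\tau+S$.

(b) For any error rates with $s<S$ and any $\varepsilon>0$, there is an example with finite supports and only $D$ mismeasured in which the observed distribution is compatible and
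$$-\varepsilon<\tau<0,\qquad L'>\frac{S(S-s)}{1-s}-\varepsilon .$$

The constants in Theorems 2 and 4 tend to zero with the error rates, but the constant in Theorem 5(b) need not. With sensitivity $0.999$ and specificity $0.99$, the three constants are $0.009$, $0.018$ and $0.899$. With $S=1$ and any $s<1$, the naive lower bound can be nearly $1$, the largest possible effect, while the true effect is negative.

## 7 Illustrations

**Example 1.** Let $25\%$ of the units be never-takers with $Y(0)=Y(1)=0$, let $32.5\%$ be compliers with $Y(d)=d$, and let $42.5\%$ be defiers with $Y(d)=1-d$. Then $\tau=-0.1$. Suppose that only $D$ is mismeasured, with $\mathrm{SN}_D=1$ and $\mathrm{SP}_D=3/4$. The expected counts per $160$ units in each arm are as follows.

| | $Z=1,D'=1$ | $Z=1,D'=0$ | $Z=0,D'=1$ | $Z=0,D'=0$ |
|---|---|---|---|---|
| $Y=1$ | 69 | 51 | 0 | 0 |
| $Y=0$ | 10 | 30 | 91 | 69 |

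This distribution is compatible, and its Balke–Pearl interval $[0.05,0.1125]$ has the wrong sign. The natural lower bound is $-0.1375$. Theorem 3 gives $\rho_0=3/4$ and $\Delta_0=0.15$, so the correction removes the false conclusion.

**Example 2.** Let one third of the units be never-takers with $Y(0)=Y(1)=0$, and let the rest be compliers with $Y(0)=0.9$ and $Y(1)=0.8$. Then $\tau=-1/15$. If only $D$ is mismeasured, with $\mathrm{SN}_D=1$ and $\mathrm{SP}_D=2/3$, then the observed distribution is compatible and $L'=2/9$.

**Example 3.** Pearl (2009, §8.2) analyzes a dichotomized version of a cholestyramine trial. The cell proportions are $p'_1(1)=0.473$, $p'_1(0)=0.139$, $q'_1(1)=0.073$, $q'_1(0)=0.315$, $q'_0(1)=0.081$ and $q'_0(0)=0.919$. They give $L'=0.392$ and $\rho_0,\rho_1\ge1$. Apart from sampling error, $0.392$ remains the sharp lower bound when all the errors in Assumption 2 are allowed.

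## 8 Discussion

### 8.1 Further comments on the choice of bounds

The sharp bounds use the data to limit the proportions of never-takers and always-takers. Unequal error rates distort these limits. In Examples 1 and 2, the observed distribution implies that there are no never-takers, although they form a quarter and a third of the population. The natural bounds do not use this information. When misclassification is plausible and only the sharp bounds exclude zero, the conclusion should be checked against Theorems 2–4.

Our non-binary examples use outcome values that are close but distinct. The sensitivity of sharp bounds to such distinctions is also noted, for outcome compression, in arXiv:2612.43569 (§A.7).

### 8.2 Further comments on covariates

The inequalities in Theorems 1, 2, 4 and 5(a) are affine in $\tau$. If the assumptions hold within covariate strata with common error rates, they also hold for the covariate-averaged bounds and the overall effect.

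### 8.3 Remaining questions

For arbitrary supports we have not determined the exact worst case when $s<S<1$. Theorem 3 does not give the value of $\lambda$ when it is negative. All our results concern population distributions, and we have not studied inference for the corrected bound.

# Supplementary Material

§S1 collects preliminary lemmas. §S2 proves Theorem 1, §S3 proves Theorem 2 and Corollary 1, §S4 proves Theorem 3, and §S5 proves Theorems 4 and 5.

## S1 Preliminary lemmas

**Lemma S1.** Under Assumptions 1 and 2, the distribution of $(D,Y')$ given $Z'$ is generated by a population with effect $r_Y\tau$, and $\mathrm{pr}(D'\mid Z',D,Y')=\mathrm{pr}(D'\mid D)$. If $Z$ and $Z'$ are binary and $D_1\ge D_0$, this population can be taken monotone in one of the two directions.

*Proof.* For each level $z'$, draw $\zeta(z')$ from the distribution of $Z$ given $Z'=z'$, independently of the unit, and put $D^*_{z'}=D_{\zeta(z')}$. Using further independent noise, obtain $Y^*(d)$ by applying the error mechanism of $Y$ to $Y(d)$. By Assumption 2, $\{D^*_{z'},Y^*(D^*_{z'})\}$ has the distribution of $(D,Y')$ given $Z'=z'$, and $E\{Y^*(1)-Y^*(0)\}=r_Y\tau$. The claim on $D'$ also follows from Assumption 2. In the binary case, draw $\zeta(0)$ and $\zeta(1)$ from a common uniform variable, so that they are ordered in the same way for all units. $\square$

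By Lemma S1, it suffices to prove the inequalities when only $D$ is mismeasured. The transformation $(D,D',Y)\mapsto(1-D,1-D',1-Y)$ preserves $\tau$, compatibility and both naive bounds, and it exchanges $\mathrm{SN}_D$ and $\mathrm{SP}_D$. Except in §S4, we therefore assume that only $D$ is mismeasured, with $\mathrm{SN}_D=S$ and $\mathrm{SP}_D=s$. Write
$$\alpha=1-s,\qquad\gamma=1-S,\qquad\eta=\alpha-\gamma=S-s\ge0,\qquad r=r_D=1-\alpha-\gamma .$$

Let $p_z(y)=\mathrm{pr}(D=1,Y=y\mid Z=z)$, $q_z(y)=\mathrm{pr}(D=0,Y=y\mid Z=z)$ and $f_z=p_z+q_z$. We regard these as measures on $\mathcal Y$. A prime marks a quantity computed with $D'$ in place of $D$. Then
$$p'_z=Sp_z+\alpha q_z=rp_z+\alpha f_z,\qquad q'_z=\gamma p_z+sq_z=rq_z+\gamma f_z. \tag{S1}$$

For a measure $\mu$, let $|\mu|=\sum_y\mu(y)$ and $\langle\mu\rangle=\sum_y(1-y)\mu(y)$, so $0\le\langle\mu\rangle\le|\mu|$. The symbols $\wedge$ and $\vee$ denote the pointwise minimum and maximum, and $\delta_y$ is a unit mass at $y$.

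For a binary outcome, let $m_z=f_z(1)$, $w_z=f_z(0)$ and $e_z=p_z(0)+q_z(1)$. With $i,j,k$ ranging over the instrument levels, define
$$l_1=\max_{i,k}\max\{p_i(1),\ m_i-e_k\},\qquad l_0=\max_{j,k}\max\{q_j(0),\ w_j-e_k\}.$$

**Lemma S2** (Richardson and Robins, 2014, Theorem 2). For a compatible distribution with a binary outcome, $L=l_1+l_0-1$. Every population generating it has $\mathrm{pr}\{Y(1)=1\}\ge l_1$.

In their notation, $l_1=1-g(1,0)$ and $l_0=1-g(0,1)$. They use only pairs of distinct levels. This makes no difference, because $m_i-e_i\le p_i(1)$ and $w_j-e_j\le q_j(0)$.

**Lemma S3.** Let the instrument and outcome be binary, with $m_1\ge m_0$. Then $l_0=\max\{q_0(0),q_1(0),w_0-e_1\}$. If $l_0=w_0-e_1$, then $l_1=p_1(1)$, and hence
$$l_1+l_0-1=p_1(1)-m_0-e_1 .$$

*Proof.* The first claim follows from $w_1\le w_0$ and $w_0-e_0\le q_0(0)$. In the same way, $l_1=\max\{p_1(1),p_0(1),m_1-e_0\}$.

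Suppose that $l_0=w_0-e_1$. The inequality $w_0-e_1\ge q_1(0)$ is equivalent to $p_1(1)\ge m_0$, which gives $p_1(1)\ge p_0(1)$. The inequality $w_0-e_1\ge q_0(0)$ is equivalent to $p_0(0)\ge e_1$. This gives $e_0\ge e_1\ge q_1(1)$, and so $m_1-e_0\le p_1(1)$. $\square$

The next lemma restates, in a form convenient here, the instrumental inequality of Pearl (1995) and the principal-stratum argument of Kitagawa (2021). For a binary instrument, call a pair of measures $(a,b)$ *admissible* if
$$0\le a\le p_0\wedge p_1,\qquad0\le b\le q_0\wedge q_1,\qquad|a|-|b|=|p_0|+|p_1|-1 .$$

**Lemma S4.** With a binary instrument, the following are equivalent: the distribution is compatible; an admissible pair exists; $|p_0\vee p_1|\le1$ and $|q_0\vee q_1|\le1$. When they hold, $L$ is the minimum over admissible pairs of
$$\Lambda(a,b)=\langle q_0+q_1-b\rangle-\langle p_0+p_1-a\rangle-|b| .$$

*Proof.* Given a population, let $a(y)=\mathrm{pr}\{Y(1)=y,D_0=D_1=1\}$ and $b(y)=\mathrm{pr}\{Y(0)=y,D_0=D_1=0\}$. This pair is admissible. The measure of $Y(1)$ outside the never-takers is $p_0+p_1-a$, and that of $Y(0)$ outside the always-takers is $q_0+q_1-b$. Hence
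$$\tau=E\{1-Y(0)\}-E\{1-Y(1)\}\ge\Lambda(a,b).$$

Conversely, an admissible pair has $|p_1-a|=|q_0-b|$ and $|p_0-a|=|q_1-b|$. Give the compliers the measures $p_1-a$ for $Y(1)$ and $q_0-b$ for $Y(0)$, and give the defiers $p_0-a$ and $q_1-b$. Give the always-takers the measure $a$ for $Y(1)$, with $Y(0)=1$. Give the never-takers the measure $b$ for $Y(0)$, with $Y(1)=0$. This population generates the distribution and has effect $\Lambda(a,b)$.

Finally, an admissible pair exists if and only if $-|q_0\wedge q_1|\le|p_0|+|p_1|-1\le|p_0\wedge p_1|$. These are the two stated inequalities. $\square$

## S2 Proof of Theorem 1

From (S1), for any levels $i$ and $j$,
$$E(YD'\mid Z=i)\le rE\{Y(1)\}+\alpha,\qquad E\{(1-Y)(1-D')\mid Z=j\}\le rE\{1-Y(0)\}+\gamma .$$
Adding these and using $r+\alpha+\gamma=1$ proves (a).

For (b), select a fraction $\gamma=\alpha$ of the units at random. For these units, replace every $D_z$ by $1-D_z$ and exchange $Y(0)$ and $Y(1)$. This flips the treatment and leaves the realized outcome unchanged. The new population generates the observed distribution and has effect $(1-2\gamma)\tau=r\tau$. $\square$

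## S3 Results with a binary outcome

*Proof of Theorem 2.* By Lemma S2, $L$ is the maximum over $i,j,k$ of
$$T_1=p_i(1)+q_j(0)-1,\qquad T_2=q_j(0)-w_i-e_k,$$
$$T_3=p_i(1)-m_j-e_k,\qquad T_4=m_i-m_j-2e_k .$$
Each is at most $\tau$. From (S1), $m_z$ and $w_z$ are unaffected by the error, and
$$e'_k=re_k+\alpha w_k+\gamma m_k=re_k+\gamma+\eta w_k .$$
Therefore $T'_t=rT_t+R_t\le r\tau+R_t$ for $t=1,\dots,4$, where
$$
\begin{aligned}
R_1&=-\alpha w_i-\gamma m_j,\\
R_2&=-(\alpha+\gamma)w_i-\gamma m_j-\eta w_k,\\
R_3&=\alpha(m_i-m_j-w_k)-\gamma(m_j+m_k),\\
R_4&=\alpha(m_i-m_j-2w_k)+\gamma(m_i-m_j-2m_k).
\end{aligned}\tag{S2}
$$
If $l'_0=q'_j(0)$ for some $j$, then $L'$ has the form $T'_1$ or $T'_2$, and $L'\le r\tau$. It remains to treat $l'_0=w_j-e'_k$, in which case $L'$ has the form $T'_3$ or $T'_4$. Let $n=\mathrm{pr}\{Y(0)=Y(1)=0\}$, so that $w_z\ge n$ for all $z$. We bound $L'$ in two ways.

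First, (S2) gives, for all indices,
$$R_3\le\alpha(1-n)-\gamma-\eta n,\qquad R_4\le(\alpha+\gamma)(1-n)-2\gamma-2\eta n .$$
Both are at most $\eta-(\alpha+\eta)n$, so
$$L'\le r\tau+\eta-(\alpha+\eta)n. \tag{S3}$$

Second, some population generates the observed distribution. In that population, $l'_1\le\mathrm{pr}\{Y(1)=1\}\le1-p'_j(0)$. Hence
$$L'\le w_j-p'_j(0)-e'_k=q'_j(0)-e'_k\le r\{q_j(0)-e_k\}-\eta n .$$
In the true population, let $\pi_+$ and $\pi_-$ be the proportions with individual effects $1$ and $-1$, so $\tau=\pi_+-\pi_-$. We have $q_j(0)\le\mathrm{pr}\{Y(0)=0\}=n+\pi_+$. We also have $e_k\ge\pi_-$, because a unit with effect $-1$ always has $Y\ne D$. Since $r-\eta=2s-1$,
$$L'\le r\tau+(2s-1)n. \tag{S4}$$

If $s\le1/2$, then (S4) proves the first inequality of the theorem. If $s>1/2$, use (S4) for $n\le\eta/S$ and (S3) for $n\ge\eta/S$. Both right-hand sides equal $r\tau+(2s-1)\eta/S$ at $n=\eta/S$, and $\eta/S=1-s/S$. The second inequality of the theorem follows from $1-s/S\le1-s$ and $(1-s)(2s-1)\le1/8$.

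For attainment, take a binary instrument and $n=\eta/S$. Let a proportion $n$ be never-takers with $Y(0)=Y(1)=0$. Let $\pi_+=(1-n+\tau)/2$ be compliers with $Y(d)=d$, and let $\pi_-=(1-n-\tau)/2$ be defiers with $Y(d)=1-d$. Then $m_1=1-n$, $m_0=0$, and
$$|p'_0\vee p'_1|=p'_1(1)+p'_0(0)=(S+\alpha)(1-n)+\alpha n=1,$$
$$|q'_0\vee q'_1|=q'_1(1)+q'_0(0)=1-n .$$
By Lemma S4, the observed distribution is compatible. At $(i,j,k)=(1,0,1)$, we have $T_3=\tau$ and $R_3=\eta-(\alpha+\eta)n=(2s-1)\eta/S$. This gives equality. $\square$

*Proof of Corollary 1.* Under the condition in (a), $m_i-m_j\le m_k$ and $m_i-m_j=w_j-w_i\le w_k$ for all $i,j,k$. All four terms in (S2) are then non-positive, so $L'\le r\tau$.

To see that the factor $2$ cannot be increased, take the attaining population above with $S=1$, $1/2<s<1$ and $\tau=0$. Mix it in equal parts with compliers having $Y(0)=Y(1)=1$. The added component has zero effect, a compatible observed distribution, and $T'_3=0$ at $(1,0,1)$. The mixture thus has $\tau=0<L'$. Its two risk ratios are $1+s$ and $1/(1-s)$, and the latter tends to $2$ as $s\downarrow1/2$.

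For (b), label the arms so that $m_1\ge m_0$. Monotonicity may then hold in either direction. By Theorem 2 and its proof, $L'\le r\tau$ if $s\le1/2$ or $l'_0=\max_jq'_j(0)$. By Lemma S3, we may therefore assume that $s>1/2$ and $L'=T'$, where $T=p_1(1)-m_0-e_1\le\tau$.

Put $V=m_1-m_0-w_1$. Since $V\le m_0+m_1$, (S2) gives
$$L'\le rT+\eta V=(2s-1)T+\eta(T+V).$$
Moreover, $w_1\ge p_1(0)$ gives
$$T+V\le2\{p_1(1)-m_0-p_1(0)\}.$$
If $D_1\ge D_0$, then $p_1(0)\ge p_0(0)$, and the expression in braces is at most $p_1(1)+q_0(0)-1\le\tau$. If $D_1\le D_0$, then $p_1(1)\le p_0(1)\le m_0$, and it is at most $0$. In both cases,
$$L'\le(2s-1+2\eta)\tau_+=(2S-1)\tau_+\le\tau_+ .\qquad\square$$

## S4 Proof of Theorem 3

In this section, $f_z=p'_z+q'_z$, $m_z$ and $w_z$ refer to $(Z',Y')$.

First, we reduce the problem to one-sided errors in $D$. For $x\ge0$, define the array $P_x$ by
$$q_z=xq'_z,\qquad p_z=f_z-xq'_z .$$
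Let $L(x)$ be the value of $l_1+l_0-1$ at $P_x$, and let
$$\lambda_0=\inf\{L(x):x\ge1,\ P_x\text{ is a compatible distribution}\}.$$
The value $x=1$ qualifies, with $L(1)=L'$. Applying an error with $\mathrm{SN}_D=1$ and $\mathrm{SP}_D=1/x$ to $P_x$ gives the observed distribution, so $\lambda\le\lambda_0$. Define $\lambda_1$ in the same way after the transformation $(Z',D',Y')\mapsto(1-Z',1-D',1-Y')$. This transformation preserves $\lambda$, $L'$ and $\mathrm{RD}$, and exchanges $\Delta_0$ and $\Delta_1$. In particular, $\lambda\le\lambda_1$.

Conversely, take any population and error mechanism generating the data, and suppose that $\mathrm{SN}_D\ge\mathrm{SP}_D$. Let $\tilde D$ be $D$ flipped independently with probability $\theta=\gamma/(1-\eta)$. Since $r_D>0$, we have $\theta<1/2$. By Lemma S1 and the proof of Theorem 1(b), the distribution of $(\tilde D,Y')$ given $Z'$ is generated by a population with effect $(1-2\theta)r_Y\tau$. Because $(1-\eta)\theta=\gamma$ and $(1-\eta)(1-\theta)=s$, this distribution is $P_x$ with $x=1/(1-\eta)$. Hence $(\lambda_0)_+\le\tau_+$. If $\mathrm{SN}_D\le\mathrm{SP}_D$, the same argument gives $(\lambda_1)_+\le\tau_+$. Thus
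$$\lambda_+=\min\{(\lambda_0)_+,(\lambda_1)_+\},$$
and by symmetry it suffices to show that $(\lambda_0)_+=(L'-\Delta_0)_+$.

Second, we restrict the range of $x$. Write $\rho_0=\max(\rho_*,\rho^*)$, where $\rho_*$ is the larger of the first two entries in its definition and $\rho^*$ is the third. We have $\rho^*>0$, because a compatible distribution with $D'\equiv1$ has $\mathrm{RD}=0$. The array $P_x$ is non-negative exactly when $x\rho^*\le1$. At $P_x$,
$$w_0-e_1=\mathrm{RD}+x\{q'_1(0)-q'_1(1)\}.$$
For non-negative $P_x$, Lemma S3 therefore gives $l_0=w_0-e_1$ if $x\rho_*\le1$, and $l_0=x\max_zq'_z(0)$ if $x\rho_*\ge1$.

In the latter range, $L(x)$ equals
$$G(x)=l_1(x)+x\max_zq'_z(0)-1,$$
where $l_1(x)$ is the value of $l_1$ at $P_x$. The function $G$ is a maximum of affine functions, and $G(0)\le0$. By convexity, $G(x_1)\le(x_1/x_2)G(x_2)$ for $0<x_1\le x_2$, so $G_+$ is non-decreasing.

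If $\rho_0\ge1$, then either only $x=1$ qualifies or $L(x)=G(x)$ for every qualifying $x$. In both cases $(\lambda_0)_+=L'_+$ and $\Delta_0=0$, as required.

Third, suppose that $\rho_0<1$. For $1\le x\le1/\rho_0$, the array $P_x$ is non-negative, and we check the two inequalities of Lemma S4. The first holds because $p_z\le p'_z$. For the second, the only non-trivial sums are
$$q_0(1)+q_1(0)\le m_0+w_1\le1,\qquad q_1(1)+q_0(0)\le e_1+q_0(0)\le w_0\le1 .$$
So $P_x$ is compatible, and Lemma S3 gives
$$L(x)=p_1(1)-m_0-e_1=L'-(x-1)\{2q'_1(1)-q'_1(0)\}.$$
The minimum over $[1,1/\rho_0]$ is $L'-\Delta_0$. If some $x>1/\rho_0$ qualifies, then $\rho_0=\rho_*$, and
$$L(x)_+=G(x)_+\ge G(1/\rho_0)_+=L(1/\rho_0)_+ .$$
Hence $(\lambda_0)_+=(L'-\Delta_0)_+$. $\square$

## S5 Results with a non-binary outcome

### S5.1 A binary instrument

*Proof of Theorem 4.* By Lemma S4, the true distribution has an admissible pair $(a,b)$ with $\Lambda(a,b)\le\tau$. We turn it into an admissible pair for the observed distribution. Put
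$$h=a+b,\qquad g_z=f_z-h\ge0,\qquad a^*=ra+\alpha h,\qquad b^*=rb+\gamma h .$$
From (S1) and $0\le p_z-a\le g_z$,
$$0\le p'_z-a^*\le Sg_z,\qquad b^*\le q'_z,\qquad b^*\le sh. \tag{S5}$$
The pair $(a^*,b^*)$ misses the mass condition by
$$(|p'_0|+|p'_1|-1)-(|a^*|-|b^*|)=\eta(1-|h|).$$

Compatibility gives $|p'_0|+|p'_1|-1\le|p'_0\wedge p'_1|$, so this deficit is at most $|b^*|+|p'_0\wedge p'_1|-|a^*|$. We can therefore choose measures $u$ and $v$ with
$$0\le u\le b^*,\qquad0\le v\le(p'_0\wedge p'_1)-a^*,\qquad|u|+|v|=\eta(1-|h|).$$
Then $(a^*+v,b^*-u)$ is admissible for the observed distribution. By (S5), $h\ge u/s$ and $g_z\ge v/S$. In particular, $|u|+|v|\le\eta-\eta|u|/s$. Since $s+\eta=S$, this rearranges to
$$|u|/s+|v|/S\le\eta/S. \tag{S6}$$

Substituting (S1) into $\Lambda'$ and using $f_0+f_1-h=h+g_0+g_1$, we obtain
$$
\begin{aligned}
\Lambda'(a^*+v,b^*-u)-r\Lambda(a,b)&=\langle u\rangle+|u|+\langle v\rangle-\eta\langle h+g_0+g_1\rangle-\gamma|h|\\
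&\le(1-\eta/s)\langle u\rangle+(1-\gamma/s)|u|+(1-2\eta/S)\langle v\rangle\\
&=\frac{(2s-S)\langle u\rangle+r|u|}{s}+\frac{(2s-S)\langle v\rangle}{S}\\
&\le\{r+(2s-S)_+\}\,(|u|/s+|v|/S).
\end{aligned}
$$
Because $r+(2s-S)_+=\max(r,3s-1)$, (S6) proves the first inequality of the theorem. The second follows from $1-s/S\le1-s$, together with $(1-s)(3s-1)\le1/3$ and $(1-s)r\le(1-s)s\le1/4$.

For sharpness, fix $y^*\in\{0,1\}$ and a small $\varepsilon>0$. Let a proportion $n=\eta/S$ be never-takers with $Y(0)=y^*$ and $Y(1)=0$. Let the rest be compliers with $Y(0)=1-\varepsilon$ and $Y(1)=1-2\varepsilon$. Then
$$p'_1=S(1-n)\delta_{1-2\varepsilon}+\alpha n\delta_{y^*},\qquad p'_0=\alpha(1-n)\delta_{1-\varepsilon}+\alpha n\delta_{y^*}.$$
We have $|p'_0\vee p'_1|=1$ and $|q'_0\vee q'_1|=s+\gamma(1-n)\le1$. So the observed distribution is compatible, and its only admissible pair is $(p'_0\wedge p'_1,0)$. Hence
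$$L'=\langle q'_0+q'_1\rangle-\langle p'_0\vee p'_1\rangle=(3s-1)n(1-y^*)+O(\varepsilon),\qquad\tau=-ny^*-(1-n)\varepsilon .$$
As $\varepsilon\downarrow0$, the difference $L'-r\tau$ tends to $(3s-1)n$ if $y^*=0$, and to $rn$ if $y^*=1$. For $s\ge1/2$ we have $3s-1\ge r$, and the choice $y^*=0$ has $\tau\uparrow0$. $\square$

### S5.2 An arbitrary instrument

*Proof of Theorem 5(a).* Fix a level $z$ and let $F=E\{YD+(1-Y)(1-D)\mid Z=z\}$. Bounding the unobserved potential outcomes by $0$ and $1$ shows that every population has effect in $[F-1,F]$. Apply this to both the true and the observed distributions. From (S1) and $\gamma\le\alpha$,
$$L'\le F'\le rF+\alpha\le r(\tau+1)+\alpha=r\tau+S .\qquad\square$$

*Proof of Theorem 5(b).* We construct $4J$ small groups that respond to the instrument, together with a large group of always-takers and one further group. After misclassification, the same responses can be explained only by $J^2$ small groups, each with effect close to $1$.

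First, we define the true population. Fix $\varepsilon<1/3$ and $J\ge2$. Choose distinct values
$$x_1,\dots,x_J\in(0,\varepsilon),\qquad y_1,\dots,y_J,t_0,t_1\in(1-2\varepsilon,1-\varepsilon),\qquad t_1<t_0 .$$
The instrument is $Z=(i,j,k)\in\{1,\dots,J\}^2\times\{0,1\}$. We use unnormalized weights throughout. The population has one copy of each of groups 1–5 for every $l=1,\dots,J$, and a single copy of group 6.

| Group | $Y(0)$ | $Y(1)$ | Weight | Untreated exactly when |
|---|---|---|---|---|
| 1 | $x_l$ | $1$ | $S$ | $i=l$ |
| 2 | $1$ | $x_l$ | $\alpha$ | $i=l$ |
| 3 | $1$ | $y_l$ | $s$ | $j=l$ |
| 4 | $y_l$ | $1$ | $\gamma$ | $j=l$ |
| 5 | $1$ | $y_l$ | $Jr/S$ | never |
| 6 | $t_0$ | $t_1$ | $W$ | $k=0$ |

By (S1) and the identity $sS-\alpha\gamma=r$, groups 1–5 contribute
$$p'_z(x_l)=\alpha S,\qquad q'_z(x_l)=\alpha\gamma+r\,1(i=l),$$
$$p'_z(y_l)=Jr+sS-r\,1(j=l),\qquad q'_z(y_l)=\gamma s+\gamma Jr/S .$$
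Their contributions at the outcome value $1$ do not depend on $z$. Thus there are non-negative measures $c_0$ and $c_1$, free of $z$ and $W$, such that the whole population gives
$$
\begin{aligned}
p'_z&=c_1-r\delta_{y_j}+(1-k)\alpha W\delta_{t_0}+kSW\delta_{t_1},\\
q'_z&=c_0+r\delta_{x_i}+(1-k)sW\delta_{t_0}+k\gamma W\delta_{t_1}.
\end{aligned}\tag{S7}
$$
Choose $W=|c_0|/\eta$, so that
$$|c_0|+sW=SW,\qquad|c_0|+\gamma W=\alpha W. \tag{S8}$$

As $J\to\infty$, $|c_0|=\gamma J^2r/S+O(J)$. The total weight is therefore
$$M=|c_0|+|c_1|+W=\frac{J^2r}{S}+2J+W=\frac{\alpha J^2r}{\eta S}+O(J). \tag{S9}$$
The share of groups 1–4 tends to $0$, and the share of group 5 tends to $\eta/\alpha>0$. The individual effects lie in $(-2\varepsilon,-\varepsilon)$ in group 5 and in $(-\varepsilon,0)$ in group 6. Hence $-3\varepsilon<\tau<0$ for large $J$.

Second, we show that (S7) is compatible. Consider a population with three parts.

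* In the first part, $Y(1)$ has measure $c_1$. For each $(i,j)$, a separate subgroup of weight $r$ with $Y(1)=y_j$ has $Y(0)=x_i$, and is untreated exactly at the levels $(i,j,0)$ and $(i,j,1)$. This is possible because $c_1(y_j)\ge Jr$. The other units are always treated.
* The second part has weight $SW$ and $Y(1)=t_1$, and is treated exactly when $k=1$. Its $Y(0)$ has measure $c_0+sW\delta_{t_0}$.
* The third part has weight $\alpha W$ and $Y(1)=t_0$, and is treated exactly when $k=0$. Its $Y(0)$ has measure $c_0+\gamma W\delta_{t_1}$.

The masses agree by (S8), and this population generates (S7) without measurement error.

Third, we show that every population generating (S7) has a large effect. Scale it to total weight $M$. Its measure of $Y(1)$ dominates every $p'_z$. Since $J\ge2$, it dominates
$$c_1+\alpha W\delta_{t_0}+SW\delta_{t_1}. \tag{S10}$$
This measure has mass $|c_1|+(1+\eta)W=M$, so the measure of $Y(1)$ equals (S10).

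Subtracting $p'_z$ from (S10) shows that, at $z=(i,j,1)$, the untreated units have $Y(1)$ with measure $\alpha W\delta_{t_0}+r\delta_{y_j}$. They thus consist of *all* the units with $Y(1)=t_0$, together with weight $r$ of the units with $Y(1)=y_j$.

Let $\omega$ be the measure of $Y(0)$ among the units with $Y(1)=t_0$. It does not depend on $z$, and (S7) gives
$$\omega\le c_0+\gamma W\delta_{t_1}+r\delta_{x_i}\qquad(i=1,\dots,J).$$
Using two values of $i$ gives $\omega\le c_0+\gamma W\delta_{t_1}$. Both sides have mass $\alpha W$ by (S8), so they are equal. The other untreated units at $(i,j,1)$ must therefore have $Y(0)=x_i$.

Consequently, each of the $J^2$ disjoint events $\{Y(0)=x_i,Y(1)=y_j\}$ has weight at least $r$. After normalization,
$$E\{Y(0)\}\le1-(1-\varepsilon)J^2r/M .$$
The measure (S10) puts weight $J\alpha S$ on $x_1,\dots,x_J$ and the rest above $1-2\varepsilon$, so
$$E\{Y(1)\}\ge(1-2\varepsilon)(1-J\alpha S/M).$$
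Combining these inequalities with (S9),
$$\liminf_{J\to\infty}L'\ge\frac{S\eta}{\alpha}-3\varepsilon=\frac{S(S-s)}{1-s}-3\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/4$ and taking $J$ large completes the proof. $\square$

# References

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1171–1176.

Ban, K., D. Kédagni, and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358.

Bross, I. (1954). Misclassification in 2×2 tables. *Biometrics* 10, 478–486.

Duarte, G., N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119, 1778–1793.

Finkelstein, N., R. Adams, S. Saria, and I. Shpitser (2021). Partial identifiability in discrete data with measurement error. arXiv:2012.12449.

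Gabriel, E. E., M. C. Sachs, and A. Sjölander (2024). The impact of coarsening an exposure on partial identifiability in instrumental variable settings. arXiv:2401.17735.

Gachechiladze, M., N. Miklin, and R. Chaves (2020). Quantifying causal influences in the presence of a quantum common cause. *Physical Review Letters* 125, 230401.

Jiang, Z. and P. Ding (2020). Measurement errors in the binary instrumental variable model. *Biometrika* 107, 238–245.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225, 231–253.

Kreider, B., J. V. Pepper, C. Gundersen, and D. Jolliffe (2012). Identifying the effects of SNAP (food stamps) on child health outcomes when participation is endogenous and misreported. *Journal of the American Statistical Association* 107, 958–975.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80, 319–323.

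Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 435–443.

Pearl, J. (2009). *Causality* (2nd ed.). Cambridge University Press.

*Preserve the target, relax the sharpness: Certified compression for scalable instrumental variable partial identification* (2026). arXiv:2612.43569.

Richardson, T. S. and J. M. Robins (2014). ACE bounds; SEMs with equilibrium conditions. *Statistical Science* 29, 363–366.

Robins, J. M. (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*. U.S. Public Health Service.

Song, Y., F. R. Guo, K. C. G. Chan, and T. S. Richardson (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510.

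Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9, 1335–1370.
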